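# ADAPTIVE CONTROL OF UNIFORMLY ERGODIC MARKOV PROCESSES WITH A NEARLY OPTIMAL LARGE DEVIATIONS EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average cost control is considered on a standard Borel space with $K<\infty$ actions and costs in $[0,1]$. The transition probabilities have densities, and the stationary controls have a common ergodicity time $\tau$. The transition operator and the cost function are otherwise unknown. A procedure is constructed that fixes a control at time $n$ and fails to be $\varepsilon$-optimal with exponentially small probability. Its exponent is at least $p(\varepsilon/(C\tau^3))$, where $C$ is an absolute constant and $p$ is the value of a design problem for the true transition operator alone. Even a procedure that knows this operator has exponent at most $p(20\varepsilon)$ for some cost function. Over such models with Dobrushin coefficient at most $\gamma$, the best guaranteed exponent has order $\varepsilon^2$, $\varepsilon^2/\log(1/\varepsilon)$ or $\varepsilon^{1+\log K/\log(1/\gamma)}$ according as $K\gamma<1$, $K\gamma=1$ or $K\gamma>1$.

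## 0. Introduction

Let $E$ be a standard Borel space, let $U$ be a set of $K$ actions, $2\le K<\infty$, and put $Z=E\times U$. A *model* is a transition kernel $P$ from $Z$ to $E\times\{0,1\}$. At time $i$ the controller sees the state $x_i$ and chooses an action $v_i$. The next state and the cost, $(x_{i+1},b_i)$, are then drawn from $P(z_i,\cdot)$, where $z_i=(x_i,v_i)$, and are observed. A cost in $[0,1]$ is reduced to this case by tossing a coin with that probability of heads. Let $P^\circ(z,\cdot)$ be the law of the next state and $c(z)$ the mean cost.

A *control* is a transition kernel $u$ from $E$ to $U$. Under $u$ the process $(z_i)$ is Markov, with a transition operator $P_u$. Two assumptions are used.

**(A1)** There is an integer $\tau\ge2$ such that for every control $u$ the operator $A_u=\tau^{-1}\sum_{k<\tau}P_u^k$ satisfies $\|A_u(z,\cdot)-A_u(z',\cdot)\|\le 1/2$ for all $z,z'\in Z$.

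**(A2)** The measures $P^\circ(z,\cdot)$ are absolutely continuous with respect to one $\sigma$-finite measure, which need not be known.

Here $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$. Assumption (A1) holds if the mixing times of the chains $P_u$ are bounded. It gives $P_u$ a unique invariant probability measure $\mu^u$. The average cost and its optimal value are

$$J(u)=\mu^u(c),\qquad \lambda=\inf_u J(u).\tag{1}$$

A *procedure* specifies, for each $n$, a possibly randomized nonanticipating strategy for the first $n$ steps and a control $\hat u_n$. This control depends measurably on the history and is used from time $n$ on. The *exponent* of the procedure in the model $P$ is

$$q_P(\varepsilon)=\liminf_{n\to\infty}\,-\frac1n\log\sup_{x\in E}\mathbb P_x\{J(\hat u_n)>\lambda+\varepsilon\}.\tag{2}$$

Duncan, Pasik-Duncan and Stettner [8] obtained a positive exponent for models that depend continuously on a parameter in a compact set. They test in turn the members of a finite family of almost optimal controls. The available time is therefore divided by the size of that family, and the constant comes from a compactness argument. This leaves open how large the exponent can be and what determines it.

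The answer given here involves no parameter set. Let $\mathcal F$ be the set of Borel functions $Z\to[0,1]$. For $0<\varepsilon\le1$ let $\mathcal F_\varepsilon$ consist of those $f\in\mathcal F$ with $\mu^w(f)\ge\varepsilon$ for some control $w$, and put

$$p_P(\varepsilon)=\sup_u\ \inf_{f\in\mathcal F_\varepsilon}\mu^u(f^2).\tag{3}$$

One may regard $f$ as a change of the cost that matters for some control, and $\mu^u(f^2)$ as the rate at which the experiment $u$ detects it. The number (3) depends only on $P^\circ$. The main results are the bounds

$$q_P(\varepsilon)\ge p_P\Big(\frac{\varepsilon}{C\tau^3}\Big),\qquad q_P(\varepsilon)\le p_P(20\varepsilon).\tag{4}$$

The first holds for one procedure, which knows only $\varepsilon$ and $\tau$, in every model satisfying (A1) and (A2). The second holds for every procedure, every $P^\circ$ satisfying (A1) and every $\varepsilon\le1/20$, with a suitable cost function. Thus, for each such transition operator, knowing it can improve the guarantee by no more than a rescaling of $\varepsilon$. The rescaling depends neither on $E$ nor on $K$, and no logarithm is lost.

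Optimality refers to the least favourable cost function for the given dynamics. The power of $\tau$ is not claimed to be best, the statements are asymptotic in $n$, and the procedure is not computationally efficient.

The closest earlier results concern exploration in episodic problems. The quantity (3) is a relative of the coverability coefficients of [2, 17], whose learning guarantees presuppose a suitable class of models or functions. For finite models, the algorithm of [1] matches a design bound up to a logarithmic factor and an additive term. In that term the logarithm of the error probability is multiplied by the number of states, so it cannot be neglected in (2). Worst case sample sizes along one trajectory of a finite model are obtained in [16]. Error exponents for finite models and for bandits are studied in [10, 14]. When the exactly best arm is required, adaptation costs a factor $\log K$ [5]. For general state spaces, [12] proves convergence of quantized learning under continuity assumptions. Exponents that do not depend on the sample space are known for histogram classification [6, Chapter 9].

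Section 1 contains estimates that are uniform in the control. Section 2 contains the main new step, Proposition 1: for any finite family of models, a single experiment detects every model that is far from the current estimate at a rate proportional to that model's own value of (3). The bounds (4) are proved in Section 3. They are evaluated in Section 4, in particular for the two models of [8]. In Section 5 the knowledge of $\varepsilon$ and $\tau$ is removed at the price of a logarithmic factor.

The following notation is used:

- $P_0$ and $\mu^0$ correspond to the control that chooses actions uniformly at random;
- a subscript, as in $\mu_R^u$, $J_R$ or $\lambda_R$, indicates a model other than $P$;
- $\chi_B$ is the indicator of $B$, and $C$ is an absolute constant that may vary.

## 1. Uniform large deviations estimates

Some standard consequences of (A1) are collected first.

**LEMMA 1.** *Assume* (A1).

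(i) *Each $P_u$ has a unique invariant probability measure $\mu^u$. For $g\in\mathcal F$ there is a Borel function $\varphi$ with*

$$\varphi-P_u\varphi=g-\mu^u(g),\qquad|\varphi|\le\tau/2.\tag{5}$$

(ii) *$\|\nu-\mu^u\|\le\tau\|\nu-\nu P_u\|$ for every probability measure $\nu$ on $Z$.*

(iii) *$\mu^u(g)\le K^{k\tau}\mu^0(g)+2^{-k}$ for $g\in\mathcal F$ and $k\ge0$.*

(iv) *The set $G$ of all measures $\mu^u$ is convex. It is compact and sequentially compact in the topology generated by the maps $\mu\mapsto\mu(g)$, $g\in\mathcal F$.*

(v) *For any strategy, the average $\nu_n$ of the laws of $z_0,\dots,z_{n-1}$ is within $\tau/n$ of $G$.*

*Proof.* The operator $A_u$ halves distances between probability measures, so it has a unique invariant measure. Since it commutes with $P_u$, this is also the unique invariant measure of $P_u$. We have $I-A_u=(I-P_u)B$ with $B=\tau^{-1}\sum_{k<\tau}\sum_{j<k}P_u^j$. Hence $B\sum_{l\ge0}A_u^l(g-\mu^u(g))$ solves the equation in (5) and has oscillation at most $\tau$. Adding a constant gives (i). Integrating (5) against $\nu$ gives (ii).

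Since $P_u\le KP_0$, we have $\mu^0A_u^k\le K^{k\tau}\mu^0$. Also $\|\mu^0A_u^k-\mu^u\|\le2^{-k}$, and (iii) follows.

By disintegration, $G$ consists of the probability measures $\mu$ whose marginal on $E$ is $\mu P^\circ$. Their densities with respect to $\mu^0$ form a convex, weakly closed subset of $L^1(\mu^0)$, which is uniformly integrable by (iii). The Dunford–Pettis and Eberlein–Šmulian theorems give (iv).

Finally, if $u$ is the conditional law of the action under $\nu_n$, then $\|\nu_n-\nu_nP_u\|\le1/n$. So (v) follows from (ii). ∎

By (v), no strategy has an expected long run average cost below $\lambda$. By (5) with $g=c$, under a control $u$ the sum $\sum_{i<l}(b_i-J(u))$ is within $\tau$ of a martingale whose increments are bounded by $2\tau$. In particular $J(u)$ is almost surely the average cost.

From (iii) and the choice $f\equiv\varepsilon$ we get $0<p_P(\varepsilon)\le\varepsilon^2$. Replacing $f$ by $f/s$ shows that for every $u$,

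$$\inf_{f\in\mathcal F_{s\varepsilon}}\mu^u(f^2)\ge s^2\inf_{f\in\mathcal F_\varepsilon}\mu^u(f^2),\qquad 1\le s\le1/\varepsilon .\tag{6}$$

Thus $p_P(s\varepsilon)\ge s^2p_P(\varepsilon)$.

The next estimate uses the quotients $\psi/P_u\psi$ of Donsker and Varadhan [7], as does [8].

**LEMMA 2.** *Assume* (A1). *Let $g\in\mathcal F$ and $S=\sum_{i<l}g(z_i)$. Under a control $u$ and any initial law,*

$$\mathbb E\exp\Big\{\frac{2}{3\tau}\big(S-3l\mu^u(g)\big)\Big\}\le3,\qquad \mathbb E\exp\Big\{\frac{2}{3\tau}\big(l\mu^u(g)-3S\big)\Big\}\le3.\tag{7}$$

*Proof.* The functions $\psi_\pm=1\pm\varphi/\tau$ take values in $[1/2,3/2]$, and $P_u\psi_\pm=\psi_\pm\mp(g-\mu^u(g))/\tau$. Therefore

$$\frac{P_u\psi_+}{\psi_+}\le1-\frac2{3\tau}\big(g-3\mu^u(g)\big),\qquad \frac{P_u\psi_-}{\psi_-}\le1-\frac2{3\tau}\big(\mu^u(g)-3g\big).\tag{8}$$

For $\psi=\psi_\pm$ the product $\prod_{i<l}\psi(z_{i+1})/P_u\psi(z_i)$ has mean 1. Hence $\prod_{i<l}\psi(z_i)/P_u\psi(z_i)$ has mean at most 3. Now use (8) and $1-s\le e^{-s}$. ∎

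For models $R,Q$ with positive entries on the same finite state space, put

$$h_{RQ}(z)=\|R(z,\cdot)-Q(z,\cdot)\|,\qquad \Delta_{RQ}(z)=\frac12\sum_y\frac{(R(z,y)-Q(z,y))^2}{R(z,y)+Q(z,y)},$$

where $y$ runs over the pairs (next state, cost). By the Cauchy–Schwarz inequality, $h_{RQ}^2\le\Delta_{RQ}\le1$.

**LEMMA 3.** *If $R$ and $Q$ satisfy* (A1) *with $\sigma$ in place of $\tau$, then for every control $u$,*

$$\|\mu_R^u-\mu_Q^u\|\le\sigma\mu_Q^u(h_{RQ}),\qquad|J_R(u)-J_Q(u)|\le(\sigma+1)\mu^u_Q(h_{RQ}),\tag{9}$$

$$\mu_Q^u(h_{RQ}^2)\le12\sigma\,\mu_R^u(\Delta_{RQ}).\tag{10}$$

*Proof.* The inequalities (9) follow from Lemma 1(ii) for $R$ with $\nu=\mu_Q^u$, and from $|c_R-c_Q|\le h_{RQ}$.

Write $\Delta=\Delta_{RQ}$. Let $\psi$ be the function $\psi_-$ for the model $Q$ and $g=\Delta$, and let $s=\log(\psi(z')/\psi(z))$. Since $|s|\le\log3$, we have $e^s-1-s\ge s^2/3$ and $|e^s-1+s|\le3|s|$. Hence for $q,r>0$,

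$$q(e^s-1)-rs=\frac{q+r}2(e^s-1-s)+\frac{q-r}2(e^s-1+s)\ge-\frac{27}8\,\frac{(q-r)^2}{q+r}.$$

Take $q=Q(z,y)$ and $r=R(z,y)$, with $y=(x',b)$ and $z'=(x',v')$. Sum over $z,y,v'$ with the weights $\mu_R^u(z)u(x',v')$. The terms $rs$ sum to zero by invariance of $\mu_R^u$. Together with (8) this gives

$$-\frac{27}4\mu_R^u(\Delta)\le\mu_R^u\Big(\frac{Q_u\psi}{\psi}\Big)-1\le-\frac2{3\sigma}\big(\mu_Q^u(\Delta)-3\mu_R^u(\Delta)\big).$$

Thus $\mu_Q^u(\Delta)\le(3+81\sigma/8)\mu_R^u(\Delta)$, which implies (10) because $\sigma\ge2$. ∎

## 2. Finite families of models

Different models have different optimal experiments in (3), and their optimal values may be of very different sizes. Sharing the time among these experiments would divide the exponent by the number of models. The following proposition avoids that loss.

**PROPOSITION 1.** *Let $\mathcal N$ be a family of $N$ models with positive entries on one finite state space, each satisfying* (A1) *with $\sigma$ in place of $\tau$. Let $W$ be a probability measure on $\mathcal N$, let $0<\varepsilon\le1$, and put*

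$$a_R=\max_w\sum_QW(Q)\,\mu_Q^w(h_{RQ}).$$

*There is a probability measure $\xi$ on at most $N+1$ controls such that every $R\in\mathcal N$ with $a_R>2\varepsilon$ satisfies*

$$\sum_w\xi(w)\sum_QW(Q)\,\mu_Q^w(h_{RQ}^2)\ge\frac{p_R(\varepsilon)}{16\sigma^2}.\tag{11}$$

*Proof.* Put $\kappa=1/(16\sigma^2)$, $p_R=p_R(\varepsilon)$, $D_R=a_R/(2\varepsilon)$ and $I=\{R:D_R>1\}$. We may assume that $I$ is nonempty. The controls form a compact set, and $\mu_Q^w$ is continuous in $w$ by Lemma 1(ii). So $a_R$ is attained at a control $w_R$, and the supremum defining $p_R$ is attained at a control $u_R$.

On $\mathcal N\times Z$ define

$$h_R(Q,z)=h_{RQ}(z),\qquad M^w(Q,z)=W(Q)\mu_Q^w(z),\qquad M_R^w(Q,z)=W(Q)\mu_R^w(z).$$

By (9),

$$\|M_R^w-M^w\|\le\sigma M^w(h_R)\le\sigma a_R.\tag{12}$$

STEP I. Suppose that no $\xi$ exists. By Carathéodory's theorem, the compact convex hull of the vectors $(M^w(h_R^2)/p_R)_{R\in I}$ is then disjoint from $[\kappa,\infty)^I$. Strict separation gives a probability measure $\rho$ on $I$ such that

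$$M^w(g)<\kappa\quad\text{for all }w,\qquad\text{where } g=\sum_{R\in I}\rho(R)\,h_R^2/p_R.\tag{13}$$

Let $\theta=2\kappa/\varepsilon$ and $f_R=h_R\chi_{\{g\le\theta\}}$. By (13) and Markov's inequality, $M^{w_R}(f_R)\ge a_R-\varepsilon/2$.

STEP II. For $R,R'\in I$ put

$$X(R,R')=M^{w_R}(h_{R'}),\qquad Y(R,R')=M_{R'}^{u_{R'}}(f_R^2)/p_R.$$

Since $p_{R'}\le\varepsilon^2$, for each $R$ we have

$$\sum_{R'}\rho(R')X(R,R')^2\le\varepsilon^2M^{w_R}(g)<\frac14\Big(\frac{\varepsilon}{2\sigma}\Big)^2.$$

By (12) and (13), for each $R'$ we have

$$\sum_R\rho(R)Y(R,R')=M_{R'}^{u_{R'}}(g\chi_{\{g\le\theta\}})<\kappa+\theta\sigma a_{R'}\le5\kappa\sigma D_{R'}<\frac14D_{R'}.$$

Draw $R$ and $R'$ independently from $\rho$. Each of the inequalities

$$X(R,R')<\frac{\varepsilon}{2\sigma},\qquad Y(R,R')<D_{R'}\tag{14}$$

fails with probability less than $1/4$. The same is true with $R$ and $R'$ interchanged. Hence some pair, possibly with $R=R'$, satisfies (14) in both orders.

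STEP III. For this pair, (12) and (14) give

$$M_{R'}^{w_R}(f_R)\ge a_R-\varepsilon/2-\sigma X(R,R')\ge a_R-\varepsilon\ge D_R\varepsilon .$$

So the function $f(z)=\sum_QW(Q)f_R(Q,z)$ belongs to the class $\mathcal F_{D_R\varepsilon}$ of the model $R'$. By (6), Jensen's inequality and (14),

$$p_{R'}D_R^2\le\mu_{R'}^{u_{R'}}(f^2)\le M_{R'}^{u_{R'}}(f_R^2)<p_RD_{R'}.$$

In the same way $p_RD_{R'}^2<p_{R'}D_R$. When these two inequalities are multiplied, $p_R$ and $p_{R'}$ cancel, leaving $D_RD_{R'}<1$. This contradicts $R,R'\in I$. ∎

Next a general model is approximated by finite ones. Fix a refining sequence of finite Borel partitions $\mathcal E_m$ that generates the Borel sets of $E$. Square brackets denote the image of a point or a measure when each state is replaced by its cell in $\mathcal E_m$. A *cell control* is a control that is constant on each cell. Functions of cells are also regarded as functions of states. Put

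$$\delta_m(P)=\inf_F\int\|P(z,\cdot)-F(z,\cdot)\|\,\mu^0(dz),\tag{15}$$

where $F$ runs over the models on $E$ for which $F(z,\cdot)$ depends only on $[z]$.

Under (A2) the numbers $\delta_m(P)$ decrease to 0. Indeed, $z\mapsto P(z,\cdot)$ is then a Borel map into a separable $L^1$ space. It is approximated in $\mu^0$-mean by maps with finitely many values, whose level sets are in turn approximated by unions of cells.

Let $\sigma=20\tau$. Choose a finite set of models with positive entries on the state space $\mathcal E_m$ such that every model on $\mathcal E_m$ is, row by row, within $1/m$ of one of them. Include the model whose entries are all equal. Let $\mathcal N_m$ consist of those members that satisfy (A1) with $\sigma$ in place of $\tau$. This family is nonempty and does not depend on $P$.

**LEMMA 4.** *Assume* (A1) *and $\delta_m(P)\to0$. For all large $m$ there is $R=R_m\in\mathcal N_m$ such that the error $e(z)=\|[P(z,\cdot)]-R([z],\cdot)\|$ satisfies*

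$$d_m:=\sup_u\mu^u(e)\to0.$$

*For every control $u$ there is a cell control $\tilde u$, equal to $u$ if $u$ is a cell control, with*

$$\|[\mu^u]-\mu_R^{\tilde u}\|\le\sigma d_m,\qquad|J(u)-J_R(\tilde u)|\le(\sigma+1)d_m.\tag{16}$$

*If $\sigma d_m\le\varepsilon\le1/2$, then*

$$p_R(2\varepsilon)\ge p_P(\varepsilon)-\sigma d_m.\tag{17}$$

*These assertions are uniform over any family with a common $\tau$ on which $\delta_m\to0$ uniformly.*

*Proof.* The difficulty is to retain (A1), because poorly approximated cells could trap the finite chain. The chain is therefore restarted from such cells.

Choose $F$ so that $e'(z)=\|P(z,\cdot)-F(z,\cdot)\|$ satisfies $\mu^0(e')\le\delta_m(P)+1/m$. Put $\beta=K^\sigma\sum_{k<\sigma}P_0^ke'$. Then $\sum_{k<\sigma}P_u^ke'\le\beta$ for every $u$. Call $\zeta\in\mathcal E_m\times U$ *bad* if $\beta(z)>1/10$ for all $z$ with $[z]=\zeta$. The set $B=\{z:[z]\text{ is bad}\}$ satisfies $\mu^0(B)\le10\sigma K^\sigma\mu^0(e')\to0$.

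Define $R'([z],\cdot)=[F(z,\cdot)]$ for $z\notin B$, and $R'([z],\cdot)=[\mu^0P]$ for $z\in B$. The error of $R'$ is at most $e''=e'+\chi_B$, and $\mu^0(e'')\to0$.

Fix a cell control $u$ and a function $g:\mathcal E_m\times U\to[0,1]$, and put $\bar g=g-\mu^u(g)$. Let $(\zeta_k)$ be the $R'_u$-chain with any starting point. Let $j$ be the minimum of $\sigma$ and the first time at which $\zeta_k$ is bad. We split $\sum_{k<\sigma}\bar g(\zeta_k)$ into three parts.

*The terms with $k<j$.* If there are any, start the $P_u$-chain at a point $z_0$ with $[z_0]=\zeta_0$ and $\beta(z_0)\le1/10$. Coupling step by step makes $[z_k]=\zeta_k$ for all $k\le j$, except with probability at most $1/10$. By (5) and optional stopping, the corresponding stopped sum for $(z_k)$ has mean at most $\tau$ in absolute value. Both sums lie in one interval of length $\sigma$. So this part has mean at most $\tau+\sigma/10$ in absolute value.

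*The term with $k=j$.* If present, it is at most 1 in absolute value.

*The terms with $k>j$.* The chain restarts with the law $[\mu^0P_u]$. It can be coupled with the $P_u$-chain started from $\mu^0P_u$, with failure probability at most $\sigma K^\sigma\mu^0(e'')$. So this part has mean at most $\tau+o(1)$ in absolute value.

Consequently every row of $\sigma^{-1}\sum_{k<\sigma}(R'_u)^k$ is within

$$\frac{2\tau+1}{\sigma}+\frac1{10}+o(1)\le\frac9{40}+o(1)$$

of $[\mu^u]$, uniformly in $u$. Let $R$ be a member of the chosen finite set within $1/m$ of $R'$. Passing to $R$ changes these rows by at most $\sigma/m$. Since $9/40<1/4$, we have $R\in\mathcal N_m$ for large $m$. Moreover $e\le e''+1/m$, so $d_m\to0$ by Lemma 1(iii). All these estimates depend on $P$ only through $\delta_m(P)$.

For any control $u$, let $\tilde u$ be the conditional law of the action given the cell under $[\mu^u]$. Then $\|[\mu^u]-[\mu^u]R_{\tilde u}\|\le\mu^u(e)$ and $|c(z)-c_R([z])|\le e(z)$. Now (16) follows from Lemma 1(ii).

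Finally, let $f$ belong to the class $\mathcal F_{2\varepsilon}$ of $R$. By (16) it belongs to the class $\mathcal F_\varepsilon$ of $P$, and $\mu_R^{\tilde u}(f^2)\ge\mu^u(f^2)-\sigma d_m$ for every $u$. Taking the infimum over $f$ and the supremum over $u$ gives (17). ∎

## 3. Adaptive control with estimation

The procedure alternates estimation with a minimax choice of experiment, following the general scheme of [9]. In place of the logarithm of a likelihood ratio it uses a bounded antisymmetric quantity, an idea taken from $\rho$-estimation [3]. The weights are updated linearly, as in [15].

Fix $\varepsilon\in(0,1]$ and $\tau$, and put $\sigma=20\tau$ and $\varepsilon'=\varepsilon/(5\sigma)$. For large $n$ let $m$ be the largest integer not exceeding $n$ for which $N:=|\mathcal N_m|\le n^{1/4}$. Then $m\to\infty$ as $n\to\infty$. Form $T=\lfloor n/L\rfloor$ consecutive blocks of length $L=\lfloor\sqrt n\rfloor$, and ignore the remaining steps. Let $W_1$ be uniform on $\mathcal N_m$.

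1. At the start of block $t$, take $\xi_t$ from Proposition 1, applied to $\mathcal N_m$, $W_t$ and $\varepsilon'$. Divide the block into segments, one for each atom $w$ of $\xi_t$, with length within 1 of $L\xi_t(w)$. Use $w$ on its segment.

2. Write $\zeta_i=[z_i]$ and $y_i=([x_{i+1}],b_i)$. At the end of the block put

$$r_i(R)=1+\frac12\sum_QW_t(Q)\frac{R(\zeta_i,y_i)-Q(\zeta_i,y_i)}{R(\zeta_i,y_i)+Q(\zeta_i,y_i)},\qquad W_{t+1}(R)=\frac{W_t(R)}L\sum_{i\in\text{block }t}r_i(R).\tag{18}$$

3. At time $n$, let $\hat u_n$ minimize, over the nonrandomized cell controls $u$, the median of the $T$ numbers $\sum_QW_t(Q)J_Q(u)$.

We have $1/2\le r_i(R)\le3/2$, and $\sum_RW_t(R)r_i(R)=1$ by antisymmetry. So each $W_t$ is a probability measure. Every choice depends on a history with finitely many values, so no question of measurability arises.

**THEOREM 1.** *For every model satisfying* (A1) *and* (A2), *this procedure has*

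$$q_P(\varepsilon)\ge\frac{p_P(\varepsilon/(200\tau))}{2\cdot10^8\,\tau^4}\ge p_P\Big(\frac\varepsilon{C\tau^3}\Big).\tag{19}$$

*If the models $P^\alpha$ satisfy* (A1) *with the same $\tau$ and $\sup_\alpha\delta_m(P^\alpha)\to0$, then*

$$\limsup_{n\to\infty}\frac1n\log\sup_\alpha\sup_x\mathbb P^\alpha_x\{J^\alpha(\hat u_n)>\lambda^\alpha+\varepsilon\}\le-\inf_\alpha p_{P^\alpha}\Big(\frac\varepsilon{C\tau^3}\Big).$$

*Proof.* Let $R$, $e$ and $d_m$ be as in Lemma 4, and write $r_i=r_i(R)$. Put $\Delta_t=\sum_QW_t(Q)\Delta_{RQ}$. Let $t(i)$ be the block containing step $i$, and let $w(i)$ be the control used at that step. Summing over $i<LT$, put

$$X=\sum_i\mu^{w(i)}(\Delta_{t(i)}),\qquad Y=\sum_i\Delta_{t(i)}(\zeta_i),\qquad V=\sum_ie(z_i).$$

STEP I. We show that

$$\mathbb E\exp\{(Y-8V)/6\}\le N^L.\tag{20}$$

By the inequality of the arithmetic and geometric means, $1\ge W_{T+1}(R)\ge N^{-1}\prod_ir_i^{1/L}$. Thus $\prod_ir_i\le N^L$ on every path.

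Suppress the arguments of $R$ and $Q$. Jensen's inequality gives

$$\frac1{r_i}\le\sum_QW_{t(i)}(Q)\frac{2(R+Q)}{3R+Q}.$$

For each row and each $Q$,

$$\sum_yR\,\frac{2(R+Q)}{3R+Q}=\sum_y\Big(R+\frac{Q-R}4-\frac{(Q-R)^2}{4(3R+Q)}\Big)\le1-\frac{\Delta_{RQ}}6.$$

The conditional law of $y_i$ is within $e(z_i)$ of $R(\zeta_i,\cdot)$, and $1/r_i$ takes values in $[2/3,2]$. Hence, given the history up to and including $z_i$, the mean of $1/r_i$ is at most

$$1-\tfrac16\Delta_{t(i)}(\zeta_i)+\tfrac43e(z_i)\le\exp\big\{-\tfrac16\big(\Delta_{t(i)}(\zeta_i)-8e(z_i)\big)\big\}.$$

It follows that $\mathbb E\big[e^{(Y-8V)/6}\prod_ir_i^{-1}\big]\le1$, which gives (20).

STEP II. There are at most $k=(N+1)T$ segments. The length and the control of a segment, and the function $\Delta_t$, are determined before the segment begins. Applying Lemma 2 conditionally on each segment gives

$$\mathbb E\exp\Big\{\frac{2(X-3Y)}{3\tau}\Big\}\le3^k,\qquad\mathbb E\exp\Big\{\frac{2V}{3\tau}\Big\}\le3^ke^{nd_m}.\tag{21}$$

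We have the identity

$$\frac X{50\tau}=\frac3{100}\cdot\frac{2(X-3Y)}{3\tau}+\frac9{25\tau}\cdot\frac{Y-8V}6+\frac{18}{25}\cdot\frac{2V}{3\tau},$$

in which the three coefficients have sum less than 1. By Hölder's inequality, (20) and (21),

$$\mathbb E\exp\{X/(50\tau)\}\le3^kN^Le^{nd_m}=e^{o(n)}.\tag{22}$$

STEP III. Call block $t$ *accurate* if the number $a_R$ of Proposition 1, computed with $W_t$, is at most $2\varepsilon'$. For such a block, (9) gives

$$\Big|\sum_QW_t(Q)J_Q(u)-J_R(u)\Big|\le2(\sigma+1)\varepsilon'$$

for every cell control $u$. If more than half of the blocks are accurate, the median obeys the same bound. The finite model $R$ has positive entries, so it has a nonrandomized optimal control. By (16), for large $n$,

$$J(\hat u_n)\le\lambda_R+4(\sigma+1)\varepsilon'+o(1)\le\lambda+0.82\,\varepsilon+o(1)\le\lambda+\varepsilon.$$

Put $p=p_P(\varepsilon'/2)=p_P(\varepsilon/(200\tau))$. If block $t$ is not accurate, then (10), (11) and (17) give

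$$\sum_w\xi_t(w)\mu_R^w(\Delta_t)\ge\frac{p_R(\varepsilon')}{192\sigma^3}\ge\frac p{192\sigma^3}-o(1).$$

By (16), and since $(N+1)/L\to0$, this block contributes at least $L(p/(192\sigma^3)-o(1))$ to $X$. The other contributions are nonnegative. So for large $n$ the event $J(\hat u_n)>\lambda+\varepsilon$ implies

$$X\ge n\Big(\frac p{384\sigma^3}-o(1)\Big).$$

By (22) and Markov's inequality, $q_P(\varepsilon)\ge p/(19200\,\sigma^3\tau)$. This gives the first inequality in (19), and (6) gives the second. All error terms are uniform in the initial state and, by Lemma 4, over the family in the last assertion. ∎

The converse uses the usual change of measure argument. Fix $P^\circ$ satisfying (A1), an initial state and a procedure. For $c\in\mathcal F$ let $P^c$ be the model in which, given $z_i$, the cost has mean $c(z_i)$ and is independent of the next state. Let $\nu_n$ be the measures of Lemma 1(v) when the procedure is run with $c\equiv1/2$.

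**LEMMA 5.** *If $f\in\mathcal F_{20\varepsilon}$, then there is $c$ with values in $[1/4,3/4]$ such that*

$$q_{P^c}(\varepsilon)\le\tfrac13\liminf_{n\to\infty}\nu_n(f^2).$$

*Proof.* Split $U$ into two nonempty sets. Setting $f$ equal to zero on one of them gives a function $f_1\le f$ in $\mathcal F_{10\varepsilon}$. For some constant control $w'$ we have $\mu^{w'}(f_1)=0$.

Let $c_\pm=1/2\pm f_1/4$. The excess cost $J(u)-\lambda$ of a control $u$ equals $\mu^u(f_1)/4$ for $c_+$, and is at least $(10\varepsilon-\mu^u(f_1))/4$ for $c_-$. One of these exceeds $\varepsilon$. So there are a sign and a subsequence attaining the lower limit along which the failure event for that sign has probability at least $1/2$ under $c\equiv1/2$.

The relative entropy of a fair coin with respect to a coin with mean $c_\pm$ is $-\frac12\log(1-f_1^2/4)\le f^2/6$. By the chain rule, the relative entropy of the two laws of the history is at most $n\nu_n(f^2)/6$. If $\pi_n$ is the failure probability in the model $P^{c_\pm}$, the data processing inequality gives

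$$\tfrac12\log(1/\pi_n)-\log2\le n\nu_n(f^2)/6$$

along the subsequence. ∎

**THEOREM 2.** *Let $P^\circ$ satisfy* (A1) *and let $\varepsilon\le1/20$. For every procedure, even one designed for $P^\circ$, there is a Borel function $c:Z\to[1/4,3/4]$ such that the model $P=P^c$ satisfies $q_P(\varepsilon)\le p_P(20\varepsilon)$.*

*Proof.* By Lemma 1(iv) and (v), there is a control $u$ such that, along a subsequence, $\nu_n(g)\to\mu^u(g)$ for all $g\in\mathcal F$. Since $p_P(20\varepsilon)>0$, there is $f\in\mathcal F_{20\varepsilon}$ with $\mu^u(f^2)\le3p_P(20\varepsilon)$. Apply Lemma 5. ∎

**REMARK 1.** In [8] the cost function is known. To reach that setting, take $(x_i,b_{i-1})$ as the state and its second coordinate as the cost. Then $c$ is a parameter of the transition operator, and the final control may depend on the last cost. For $\varepsilon\le1/(24\tau)$, Theorem 2 remains true with the bound $p_P(24\tau\varepsilon)$.

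To see this, take $f\in\mathcal F_{24\tau\varepsilon}$ and $c_\pm=1/2\pm f_1/(4\tau)$ in Lemma 5. Let $\bar u$ be the average of a given control over the two values of the last cost, and let $s=\mu^{\bar u}(f_1)$. The transition law of $(z_i)$ at $z$ is within $f_1(z)/(4\tau)$ of $P_{\bar u}(z,\cdot)$. By Lemma 1(ii), every limit point of the mean averages of $f_1$ lies in $[4s/5,4s/3]$. So the control fails for $c_+$ if $s>5\tau\varepsilon$, and for $c_-$ otherwise. The rest of the proof is unchanged.

## 4. Examples

The first estimate is analogous to the comparison of coverability coefficients in [2].

**PROPOSITION 2.** *Under* (A1), *$p_P(\varepsilon)\le\varepsilon^2/K$. If a finite measure $\bar\mu$ satisfies $\mu^u\le\bar\mu$ for all $u$, then $p_P(\varepsilon)\ge\varepsilon^2/\bar\mu(Z)$.*

*Proof.* Given $u$, let $w(x)$ be a least likely action under $u(x,\cdot)$. The function $f=\varepsilon\chi_{\{v=w(x)\}}$ proves the first assertion.

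For the second, let $f_1,\dots,f_k\in\mathcal F_\varepsilon$, with $\mu^{w_i}(f_i)\ge\varepsilon$, and put $r_i=d\mu^{w_i}/d\bar\mu\le1$. For probability weights $\rho_i$, the measure $\mu=\sum\rho_i\mu^{w_i}$ belongs to $G$. By the Cauchy–Schwarz inequality,

$$\mu\Big(\sum\rho_if_i^2\Big)=\int\Big(\sum\rho_ir_i\Big)\Big(\sum\rho_if_i^2\Big)d\bar\mu\ge\int\Big(\sum\rho_ir_if_i\Big)^2d\bar\mu\ge\frac{\varepsilon^2}{\bar\mu(Z)}.$$

By separation, as in (13), one $\mu\in G$ has $\mu(f_i^2)\ge\varepsilon^2/\bar\mu(Z)$ for all $i\le k$. Since $G$ is compact, one $\mu\in G$ has this property for all of $\mathcal F_\varepsilon$. ∎

**Models I and II.** These are the two families of [8]. The parameter $\alpha$ ranges over a compact metric space, and the continuous cost is scaled to $[0,1]$. In Model I, $E$ is compact and the transition density is positive and jointly continuous. In Model II,

$$x_{i+1}=f(x_i,\alpha,v_i)+g(x_i)w_i$$

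in $\mathbb R^d$, where $f,g,g^{-1}$ are bounded and continuous and the $w_i$ are independent standard Gaussian vectors.

In both cases there are nonzero finite measures with $\underline\eta\le(P^\alpha)^\circ(z,\cdot)\le\bar\eta$ for all $\alpha$ and $z$. So (A2) holds, and (A1) holds with $\tau=\lceil2/\underline\eta(E)\rceil$. Put $M=\bar\eta(E)$.

**COROLLARY 1.** *For Models I and II with $K$ actions, the procedure of Section 3 satisfies*

$$\limsup_{n\to\infty}\frac1n\log\sup_\alpha\sup_x\mathbb P_x^\alpha\{J^\alpha(\hat u_n)>\lambda^\alpha+\varepsilon\}\le-\frac{\varepsilon^2}{C\tau^6KM}.$$

*Proof.* Proposition 2 gives $p_{P^\alpha}(\varepsilon)\ge\varepsilon^2/(KM)$. Each row $P^\alpha(z,\cdot)$ is continuous in $\alpha$ in variation. By Lemma 1(ii) and dominated convergence, so is the measure $\mu^0$ of $P^\alpha$. Hence $\delta_m(P^\alpha)$ is upper semicontinuous in $\alpha$, and it decreases to 0 uniformly by Dini's theorem. Apply Theorem 1. ∎

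The dimension and the parameter set enter only through $\tau$ and $M$. The number of almost optimal controls does not enter at all.

A compact action set, as in [8], can be replaced by a finite net. Let $\hat v$ be the point of the net nearest to $v$. By dominated convergence, a sufficiently fine net satisfies

$$\int\sup_{\alpha,v}\|P^\alpha((x,v),\cdot)-P^\alpha((x,\hat v),\cdot)\|\,\bar\eta(dx)\le\frac{\varepsilon}{\tau+1}.$$

By Lemma 1(ii), restricting to the net raises the optimal cost by at most $\varepsilon$. Corollary 1 then holds for $2\varepsilon$-optimality, with $K$ the size of the net.

**Model III.** Let $E$ be infinite and $0<\gamma<1$. Consider all models satisfying (A2) and

$$\|P^\circ(z,\cdot)-P^\circ(z',\cdot)\|\le\gamma\qquad\text{for all }z,z'\in Z.$$

They satisfy (A1) with $\tau=\lceil2/(1-\gamma)\rceil$. Let $q^*(\varepsilon)$ be the supremum, over all procedures, of the infimum of $q_P(\varepsilon)$ over this class. Its order is decided by a competition between branching and forgetting. Related effects occur in open loop planning [4] and in off-policy evaluation [11].

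**THEOREM 3.** *As $\varepsilon\to0$, with constants depending only on $K$ and $\gamma$,*

$$q^*(\varepsilon)\asymp\begin{cases}\varepsilon^2,&K\gamma<1,\\ \varepsilon^2/\log(1/\varepsilon),&K\gamma=1,\\ \varepsilon^{1+\log K/\log(1/\gamma)},&K\gamma>1.\end{cases}\tag{23}$$

*Proof.* Put $S_H=\sum_{k<H}(K\gamma)^k$. If $\gamma^H\asymp\varepsilon$, then $\varepsilon^2/S_H$ has the order shown in (23). By Theorems 1 and 2 it suffices to prove that $\inf_Pp_P(\varepsilon)$ has this order.

*Lower bound.* As in Lemma 1(iii), $\mu^w(B)\le K^k\mu^0(B)+\gamma^k$ for every control $w$, Borel set $B$ and $k\ge0$. Let $r=d\mu^w/d\mu^0$ and $B_k=\{r>2K^k\}$. Since $K^k\mu^0(B_k)\le\mu^w(B_k)/2$, we get $\mu^w(B_k)\le2\gamma^k$. Let $H$ be the least integer with $\gamma^H\le\varepsilon/4$. Then

$$\int_{Z\setminus B_H}r^2\,d\mu^0\le2+\sum_{k<H}2K^{k+1}\mu^w(B_k)\le5KS_H.$$

If $f\in\mathcal F$ and $\mu^w(f)\ge\varepsilon$, the Cauchy–Schwarz inequality gives $\varepsilon\le\varepsilon/2+(5KS_H\mu^0(f^2))^{1/2}$. Hence $p_P(\varepsilon)\ge\varepsilon^2/(20KS_H)$.

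*Upper bound.* Now let $H$ be the largest integer with $(1-\gamma)\gamma^{H-1}\ge\varepsilon$. Identify the words over $U$ of length less than $H$ with points of $E$. From a word of length less than $H-1$, the action is appended with probability $\gamma$. All other transitions lead to the empty word. This model belongs to the class. Under every control, the words of length $k$ have the same total stationary probability $\ell_k\ge(1-\gamma)\gamma^k$.

Given $u$, start at the empty word and repeatedly choose a least likely action. This gives state–action pairs $z^0,\dots,z^{H-1}$ with $\mu^u(z^k)\le\ell_kK^{-k-1}$. A control $w$ that follows this path has $\mu^w(z^k)=\ell_k$.

Put $\Sigma=\sum_{k<H}\ell_kK^k$. Let $f(z^k)=\varepsilon K^k/\Sigma$, and $f=0$ elsewhere. Then $f\le1$ because $\ell_{H-1}\ge\varepsilon$, and $\mu^w(f)=\varepsilon$. Finally,

$$\mu^u(f^2)\le\frac{\varepsilon^2}{K\Sigma}\le\frac{\varepsilon^2}{K(1-\gamma)S_H}.\qquad∎$$

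**REMARK 2.** Theorem 1 cannot be obtained by testing controls on a schedule fixed in advance. Let $K\gamma>1$, and let $H$ be the largest integer with $(1-\gamma)\gamma^{H-1}\ge20\varepsilon$. On the states $0,\dots,H-1$, let one secret action at each $j<H-1$ lead to $j+1$ with probability $\gamma$. All other transitions lead to 0.

The state $j$ has stationary probability at most $\gamma^j$. By Proposition 2 and Theorem 1, the procedure of Section 3 has exponent at least a constant times $\varepsilon^2$ for all secret actions and all costs.

Now start a fixed schedule at 0. At any time the probability of the state $H-1$, averaged over the secret actions, is at most $(\gamma/K)^{H-1}$. Apply Lemma 5 to the indicator of this state. For some secret actions and some cost, the exponent is $O(\varepsilon^{1+\log K/\log(1/\gamma)})=o(\varepsilon^2)$.

## 5. Adaptive control with unknown ergodicity time

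The inputs $\varepsilon$ and $\tau$ can be removed by comparing observed costs, as in Section 3 of [8]. Later comparisons receive more time, as in elimination methods for bandits [13].

**THEOREM 4.** *There is one procedure, depending only on $E$ and $U$, such that for every $\tau$, every model satisfying* (A1) *and* (A2), *and every $\varepsilon\in(0,1]$,*

$$q_P(\varepsilon)\ge\frac{p_P(\varepsilon/(C\tau))}{C\tau^4\log^8(\tau/\varepsilon)}>0.$$

*Proof.* List the pairs $(2^{-i},2^j)$, $i,j\ge1$, in order of increasing $i+j$, as $(\varepsilon_k,\tau_k)$. Put $n_k=\lfloor n/(6k^2)\rfloor$ and $k_n=\lfloor n^{1/4}\rfloor$. For each $k\le k_n$, run the procedure of Section 3 with inputs $(\varepsilon_k,\tau_k)$ for $n_k$ steps, and call its output $u_k$.

Take $u_{k_n}$ as the current control, and perform rounds $k=k_n,\dots,1$ in this order. In round $k$, use the current control and $u_k$ for $n_k$ steps each. The one with the smaller observed cost becomes the current control. Let $\hat u_n$ be the control left after round 1. The total time is at most $3\sum_kn_k\le n$.

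Fix $P$ and $\varepsilon$. Choose $k$ with $\varepsilon/4<\varepsilon_k\le\varepsilon/2$ and $4\tau\le\tau_k<8\tau$. Then $k\le C\log^2(\tau/\varepsilon)$. By (5), (A1) also holds with $\tau_k$ in place of $\tau$. By Theorem 1, the probability that $u_k$ is not $\varepsilon/2$-optimal has exponent at least

$$\frac{p_P(\varepsilon/(6400\tau))}{Ck^2\tau^4}.$$

Put $\eta=\varepsilon/(4k)$, and consider the $2k$ observed averages in rounds $k,\dots,1$. Apply the Azuma–Hoeffding inequality to the martingale described after Lemma 1. The probability that one of these averages is more than $\eta$ from the corresponding value of $J$ has exponent at least $\eta^2/(48k^2\tau^2)$.

Outside these two events, the control kept in round $k$ has cost at most $J(u_k)+2\eta$. Each later round raises this cost by at most $2\eta$. Hence $J(\hat u_n)\le J(u_k)+2k\eta\le\lambda+\varepsilon$. The theorem follows by taking the smaller of the two exponents and using $p_P(s)\le s^2$. ∎

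## References

[1] A. Al-Marjani, A. Tirinzoni and E. Kaufmann, *Active coverage for PAC reinforcement learning*, COLT 2023; arXiv:2306.13601.

[2] P. Amortila, D. J. Foster and A. Krishnamurthy, *Scalable online exploration via coverability*, ICML 2024; arXiv:2403.06571.

[3] Y. Baraud, L. Birgé and M. Sart, *A new method for estimation and model selection: ρ-estimation*, Invent. Math. 207 (2017), 425–517.

[4] S. Bubeck and R. Munos, *Open loop optimistic planning*, COLT 2010.

[5] A. Carpentier and A. Locatelli, *Tight (lower) bounds for the fixed budget best arm identification bandit problem*, COLT 2016.

[6] L. Devroye, L. Györfi and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.

[7] M. D. Donsker and S. R. S. Varadhan, *Asymptotic evaluation of certain Markov process expectations for large time*, I, Comm. Pure Appl. Math. 28 (1975), 1–47.

[8] T. E. Duncan, B. Pasik-Duncan and Ł. Stettner, *Adaptive control of discrete time Markov processes by the large deviations method*, Appl. Math. (Warsaw) 27 (2000), 265–285.

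[9] D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin, *The statistical complexity of interactive decision making*, arXiv:2112.13487.

[10] M. Hu, J.-Q. Hu and E. Zhou, *Optimal data acquisition for reinforcement learning: a large deviations perspective*, arXiv:2605.28675.

[11] Y. Hu and S. Wager, *Off-policy evaluation in partially observed Markov decision processes under sequential ignorability*, Ann. Statist. 51 (2023).

[12] A. D. Kara and S. Yüksel, *Approximations and learning for continuous state and action MDPs under average cost criteria*, arXiv:2308.07591.

[13] Z. Karnin, T. Koren and O. Somekh, *Almost optimal exploration in multi-armed bandits*, ICML 2013.

[14] J. Komiyama, T. Tsuchiya and J. Honda, *Minimax optimal algorithms for fixed-budget best arm identification*, NeurIPS 2022; arXiv:2206.04646.

[15] L. Orseau, T. Lattimore and S. Legg, *Soft-Bayes: Prod for mixtures of experts with log-loss*, ALT 2017.

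[16] T. Wang, *Average-reward policy identification from a single continuing trajectory*, arXiv:2610.20486.

[17] T. Xie, D. J. Foster, Y. Bai, N. Jiang and S. M. Kakade, *The role of coverage in online reinforcement learning*, ICLR 2023.
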